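\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}
\newcommand{\lm}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\al}{\alpha}
\newcommand{\vep}{\varepsilon}
\newcommand{\est}{\widehat{\boldsymbol{\lambda}}_n}

\begin{document}

\title{\bf Lower Bounds for the Exact Computation of Minimum Sample Size for Poisson Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen showed that about $2n(b-a)$ evaluations of coverage probability decide whether $n$ samples suffice to estimate a Poisson parameter $\lm\in[a,b]$ with prescribed absolute or relative error. We determine how far this count can be reduced when the margin of error may be any nondecreasing function of $\lm$ with slope at most one. At a fixed confidence level, the number of evaluations needed in the worst case over such margins has exact order $1+\sqrt{nb}-\sqrt{na}$. We find the asymptotic constant for all but countably many levels. A simple formula for the margin does not remove the difficulty. For the margins $\vep\lm^\gamma$, which interpolate between absolute and relative error, computing the minimum sample size is NP-hard when all parameters, including $\gamma$ and the confidence level, are inputs written in binary. In the same sense, it is NP-hard to compute the minimum coverage probability of Garwood's exact confidence interval over $[a,b]$.
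\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent Poisson random variables with mean $\lm$, known to lie in $[a,b]$. Put $K=\sum_{i=1}^nX_i$ and $\est=K/n$. Given a margin of error $f(\lm)$ and a number $\de\in(0,1)$, we call $n$ {\it sufficient} if
\begin{equation}\label{goal}
\Pr\{|\est-\lm|<f(\lm)\}>1-\de
\end{equation}
for every $\lm\in[a,b]$. The left side is the coverage probability, and the least sufficient $n$ is the minimum sample size $n_{\min}$.

For the absolute, relative and mixed margins, Chen \cite{Chen} reduced the verification of (\ref{goal}) to $2n(b-a)+O(1)$ values of $\lm$. The reduction was extended to general random intervals \cite{Chen2} and to other distributions and range-preserving estimators \cite{CC}. Wang \cite{Wang,Wang2} gave similar methods for the exact confidence coefficients of discrete confidence intervals. These methods run through the discontinuities of the coverage probability, whose number is exponential in the number of digits of the data. We know of no earlier lower bound for these problems. This leads to the following question:

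\bigskip

{\it How many evaluations of the coverage probability are really needed, and can the enumeration be replaced by a polynomial-time algorithm?}

\bigskip

We answer both parts for classes of margins that contain the absolute and the relative margin. Section 2 treats all nondecreasing margins of slope at most one. It reduces the number of evaluations from order $n$ to order $\sqrt n$ and shows that no further reduction is possible for this class. Section 3 proves NP-hardness for power margins, and Section 4 proves it for the minimum coverage probability of Garwood's interval. Section 5 concludes, and the appendices contain the proofs. Our lower bounds are worst cases over the stated classes. They are not claimed for the absolute or the relative margin alone.

Two ingredients come from earlier work. The expansion in Lemma \ref{expand} is a lattice Edgeworth expansion, of the kind applied to coverage probabilities by Brown, Cai and DasGupta \cite{BCD}. The hardness proofs start from the quadratic congruence problem of Manders and Adleman \cite{MA}, which is a standard source of hardness for nonlinear integer programming in two variables (see \cite{DHKW}).

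We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $z=\Phi^{-1}(1-\de/2)$. The positive part of $x$ is $x^+$. The notation $x\asymp y$ means that $x/y$ lies between two positive constants.

\section{Control of Error by a Monotone Margin}

Let $\mathscr F$ be the class of functions $f:[a,b]\to[0,\infty)$ such that
\[
0\le f(\lm')-f(\lm)\le\lm'-\lm\qquad\text{for }\lm<\lm'.
\]
It contains the margins $\vep$, $\vep\lm$ and $\max\{\vep_a,\vep_r\lm\}$ of \cite{Chen}. Given $n$ and $\de$, call a subset of $[a,b]$ a {\it test set} if, for every $f\in\mathscr F$, the truth of (\ref{goal}) on that subset implies that $n$ is sufficient. Let $T$ be the least size of a test set.

\begin{theorem}\label{root}
Let $0<\de<1$, $0\le a<b$ and $R=\sqrt{nb}-\sqrt{na}$.

(I) There is a constant $C$, depending only on $\de$, such that $2zR-C\le T\le C(1+R)$ for all $n$.

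(II) If $z^2$ is irrational, then for fixed $a$ and $b$,
\[
\lim_{n\to\infty}\frac TR=z\,\max\left\{3,\ \frac52+\frac{z^2}3\right\}.
\]

(III) Suppose that a deterministic procedure decides whether $n$ is sufficient for every $f\in\mathscr F$, and that it learns about $f$ only by evaluating $f$ or the coverage probability at points of its choice. Then it makes at least $T$ evaluations for some $f\in\mathscr F$, even if the points are chosen adaptively.
\end{theorem}

The proof, given in Appendix A, describes an optimal test set. Chen's set depends on the margin but not on $\de$, and it yields the value of the minimum coverage probability. Our set depends on $\de$ but serves all margins at once, and it decides sufficiency, which is what the search for $n_{\min}$ requires. The hypothesis of (II) excludes only countably many $\de$. Near $\de=0.05$ the limit is about $7.41$.

\section{Control of Error by a Power Margin}

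Theorem \ref{root} leaves open the possibility of a fast algorithm that exploits a formula for the margin. Consider the criterion
\begin{equation}\label{power}
\Pr\{|\est-\lm|<\vep\lm^\gamma\}>1-\de\qquad\text{for all }\lm\in[a,b].
\end{equation}
It controls absolute error for $\gamma=0$ and relative error for $\gamma=1$.

\begin{theorem}\label{hard}
Fix an open interval $J\subset(0,\frac12)$ and $\eta\in(0,\frac12)$. Given rational numbers $\vep,\gamma\in(0,1)$, $\de\in J$, $0<a<b<1$ and a positive integer $N$, all written in binary, it is NP-hard to distinguish between the cases
\[
n_{\min}\le N\qquad\text{and}\qquad n_{\min}>N+N^{1-\eta}
\]
for the criterion (\ref{power}). This remains true when the margin is required to belong to $\mathscr F$.
\end{theorem}

Appendix B contains the proof. Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes $n_{\min}$ for (\ref{power}), even for confidence levels between $95\%$ and $95.1\%$. This is hardness in the weak sense: the numbers involved are exponentially large, and the hard instances have $\gamma$ close to $\frac12$ and $b/a$ close to $1$.

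The reason is that the variance of $K$ equals its mean. A block of $m$ consecutive integers centered at the mean ceases to have probability above $1-\de$ when the mean passes approximately $m^2/(4z^2)$. The margin determines a second curve, beyond which it is too wide to fit in such a block. For suitable $\vep$ and $\gamma$ the two curves bound a thin parabolic strip, and sufficiency depends on whether the strip contains a lattice point.

\section{Coverage Probability of Garwood's Interval}

The same obstacle occurs for the standard exact interval of Garwood \cite{Garwood}. Take $n=1$, and define its limits by $L(0)=0$ and
\[
\Pr\{K\ge k\mid\lm=L(k)\}=\frac\de2\quad(k\ge1),\qquad
\Pr\{K\le k\mid\lm=U(k)\}=\frac\de2\quad(k\ge0).
\]
The amount by which it is conservative on $[a,b]$ is
\[
E=\inf_{\lm\in[a,b]}\Pr\{L(K)<\lm<U(K)\}-(1-\de)\ge0 .
\]
This quantity can be computed by the enumerations in \cite{Chen2,Wang2}.

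\begin{theorem}\label{garwood}
Fix an open interval $J\subset(0,1)$ and $\eta\in(0,\frac12)$. Given rational numbers $\de\in J$, $1<a<b$ and $\zeta>0$, all written in binary, it is NP-hard to distinguish between the cases
\[
E\le\zeta\qquad\text{and}\qquad E\ge\zeta\,b^{1/2-\eta}.
\]
The same holds for the closed interval $[L(K),U(K)]$.
\end{theorem}

This is proved in Appendix C.

\section{Conclusion}

For nondecreasing margins of slope at most one, Chen's linear number of evaluations can be lowered to its square root and, in the worst case, no further. For power margins and for Garwood's interval, exact computation in polynomial time would imply $\mathrm P=\mathrm{NP}$. Our reductions use $\de$ as an input, and we do not know whether the hardness persists at one prescribed level such as $\de=0.05$.

\appendix

\section{Proof of Theorem \ref{root}}

We work on the scale of $K$, with $\mu=n\lm$, $A=na$, $B=nb$ and $w(\mu)=nf(\mu/n)$. Then $f\in\mathscr F$ exactly when $w$ is nonnegative, nondecreasing and $1$-Lipschitz.

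A {\it window} is a pair $(m,c)$, with integer {\it size} $m\ge0$ and {\it center} $c\in\frac{m+1}2+\mathbb Z$. It represents the $m$ integers $k$ with $|k-c|<\frac{m+1}2$. Let $S(m,c,\mu)$ be the probability that $K$ is one of them when its mean is $\mu$, and put $d=\mu-c$. The triple $(m,c,\mu)$ is {\it bad} if
\[
|d|\le\tfrac12\qquad\text{and}\qquad S(m,c,\mu)\le1-\de .
\]
Its {\it height} is $\frac{m+1}2-|d|$. Define
\[
\al=\frac1{4z^2},\qquad\beta=-\frac{z^4-7z^2+3}{36},\qquad F(m)=\al m^2+\beta,\qquad g(d)=d^2+\frac{z^2}3\,d .
\]

\begin{lemma}\label{witness}
For $h\ge0$, we have $\Pr\{|K-\mu|<h\}\le1-\de$ if and only if some bad triple $(m,c,\mu)$ has height at least $h$.
\end{lemma}

\begin{pf}
If the height is at least $h$, then $|K-\mu|<h$ implies $|K-c|<\frac{m+1}2$. This gives one direction. For the other, let $h>0$, $i=\lfloor\mu-h\rfloor$ and $j=\lceil\mu+h\rceil$. The event is $\{i<K<j\}$, which is the window with $m=j-i-1$ and $c=\frac{i+j}2$. Both $\mu-i$ and $j-\mu$ lie in $[h,h+1)$, so $|d|<\frac12$ and the height is at least $h$. For $h=0$, take $m=0$.
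\end{pf}

\begin{lemma}\label{expand}
Let $s=m/(2\sqrt\mu)$. Uniformly for $m\ge0$, $|d|\le\frac12$ and $\mu\ge1$,
\[
S(m,c,\mu)=2\Phi(s)-1-\frac{s\phi(s)}{\mu}\left[\frac{s^4-7s^2+3}{36}+d^2+\frac{d(s^2-3)}3\right]+O(\mu^{-2}).
\]
\end{lemma}

\begin{pf}
Fourier inversion gives
\[
S=\frac1{2\pi}\int_{-\pi}^{\pi}\mathbb E\big[e^{\mathrm it(K-c)}\big]\frac{\sin(mt/2)}{\sin(t/2)}\,dt
=\frac1\pi\int_{|u|\le\pi\sqrt\mu}\frac{\sin(su)}u\,\Psi(u)\,du,
\]
where $t=u/\sqrt\mu$ and
\[
\Psi(u)=e^{\mu(\cos t-1)}\cos\big(\mu(\sin t-t)+td\big)\,\frac{t/2}{\sin(t/2)} .
\]
Since $|\Psi(u)|\le\frac\pi2e^{-2u^2/\pi^2}$, the range $|u|>\mu^{1/8}$ contributes $O(\mu^{-2})$. On the remaining range, Taylor's formula gives
\[
\Psi(u)=e^{-u^2/2}\left[1+\frac1\mu\left(\frac{u^2+u^4}{24}-\frac12\Big(ud-\frac{u^3}6\Big)^2\right)+O\Big(\frac{u^2+u^{12}}{\mu^2}\Big)\right].
\]
As $|\sin(su)|\le1$, the remainder contributes $O(\mu^{-2})$, and so does extending the integral of the other terms to the whole line. We have
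\[
\frac1\pi\int_{-\infty}^\infty e^{-u^2/2}\,\frac{\sin(su)}u\,du=2\Phi(s)-1 .
\]
By differentiation in $s$, inserting the factors $u^2$, $u^4$ and $u^6$ changes this value to $2s\phi(s)$, $-2(s^3-3s)\phi(s)$ and $2(s^5-10s^3+15s)\phi(s)$, respectively. Collecting terms proves the lemma.
\end{pf}

\begin{lemma}\label{crit}
Let $z$ range over a compact subset of $(0,\infty)$, let $|d|\le\frac12$, and put $\Delta=c+g(d)-F(m)$. There are constants $C_0,C_1>0$ with the following properties.

(i) For $\mu\ge C_0$, the triple $(m,c,\mu)$ is bad if $\Delta\ge C_0/\mu$, and is not bad if $\Delta\le-C_0/\mu$.

(ii) For all $\mu\ge0$, the triple is bad if $\mu\ge F(m)+C_1$, and is not bad if $\mu<F(m)-C_1$.
\end{lemma}

\begin{pf}
Note that $\Delta=\mu(1-s^2/z^2)+O(1)$. If $s\notin[z/2,2z]$, then (i) follows from $S=2\Phi(s)-1+O(1/\mu)$. Otherwise define $y$ by $S=2\Phi(y)-1$, so that the triple is bad exactly when $y\le z$. By Lemma \ref{expand},
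\[
\mu y^2=\frac{m^2}4-s^2\left[\frac{s^4-7s^2+3}{36}+d^2+\frac{d(s^2-3)}3\right]+O(1/\mu).
\]
Replacing $s$ by $z$ on the right changes it by $O((1+|\Delta|)/\mu)$. Using $\mu=c+d$, we obtain
\[
\mu\left(\frac{y^2}{z^2}-1\right)=-\Delta+O\left(\frac{1+|\Delta|}\mu\right),
\]
which proves (i). By Chebyshev's inequality, a bad triple satisfies $\de\le4\mu/m^2$ if $m\ge1$. Hence bad triples with $\mu<C_0$ have bounded size, and (ii) follows from (i) for large enough $C_1$.
\end{pf}

A {\it bad point} is a pair $(\mu,h)$, where $\mu\in[A,B]$ and $h$ is the height of a bad triple $(m,c,\mu)$. By Lemma \ref{witness}, $n$ is sufficient if and only if $w(\mu)>h$ for every bad point. We say that $(\mu',h')$ {\it dominates} $(\mu,h)$ if
\[
h\le h'\qquad\text{and}\qquad h-\mu\le h'-\mu'.
\]
This is a partial order. Within one window, the bad point with the least $d\ge0$ dominates all those with $d\ge0$. The bad point with the greatest $d\le0$ dominates all those with $d\le0$. We call these the right and left points of the window, when they exist. At either one, $\mu\in\{A,B,c\}$ or $S(m,c,\mu)=1-\de$.

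Only finitely many windows have bad points. So the set $\mathscr M$ of maximal bad points is finite, and every bad point is dominated by one of its members.

\begin{lemma}\label{maximal}
The set $\{\mu/n:(\mu,h)\in\mathscr M\}$ is a test set, $T=|\mathscr M|$, and statement (III) holds.
\end{lemma}

\begin{pf}
For $P=(\mu_P,h_P)\in\mathscr M$, put
\[
w_P(\mu)=h_P-(\mu_P-\mu)^+,\qquad v_P(\mu)=h_P+(\mu-\mu_P)^+.
\]
Then $P$ dominates $(\mu,h)$ exactly when $h\le w_P(\mu)$. If (\ref{goal}) holds at $\mu_P/n$, then $w(\mu_P)>h_P$, and hence $w>w_P$ on $[A,B]$. This proves the first claim.

For small $\xi>0$, let $w_0=\xi+\max_{P\in\mathscr M}w_P$. This function corresponds to a margin in $\mathscr F$ for which $n$ is sufficient. For each $P$, the function $\min\{w_0,v_P\}$ corresponds to a margin in $\mathscr F$ for which $n$ is not sufficient. We have $v_P-w_P=|\mu-\mu_P|$. For $Q\in\mathscr M\setminus\{P\}$ we have $v_P-w_Q\ge h_P-w_Q(\mu_P)>0$ everywhere. Therefore, for small $\xi$, the function $\min\{w_0,v_P\}$ agrees with $w_0$ outside $(\mu_P-\xi,\mu_P+\xi)$. The numbers $\mu_P$ are distinct, so these intervals may be taken disjoint. After rescaling by $n$, every test set must meet each of them. So must the points examined by a correct procedure on the input $w_0$.
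\end{pf}

\begin{lemma}\label{count}
Statement (I) holds.
\end{lemma}

\begin{pf}
Consider a maximal point $(\mu,h)$ arising from size $m$. We claim that
\begin{equation}\label{loc}
\max\{A,F(m)-C_1\}\le\mu\le\max\{A,F(m)+C_1\}+2 .
\end{equation}
The first inequality is Lemma \ref{crit}(ii). If the second failed, there would be a center $c'$ of size $m$ with $\max\{A,F(m)+C_1\}\le c'<\mu$, and the bad point $(c',\frac{m+1}2)$ would strictly dominate $(\mu,h)$. By (\ref{loc}), each size contributes $O(1)$ maximal points.

A contributing size satisfies $F(m)\le B+C_1$. It also satisfies $F(m+2)>A-C_1$, since otherwise a triple of size $m+2$ at the same $\mu$ would be bad and higher. There are $2zR+O(1)$ such sizes, which proves the upper bound.

Call $m$ {\it regular} if it exceeds a large constant and $[F(m)-C_1,F(m)+C_1+2]\subseteq[A,B]$. All but $O(1)$ of the sizes just counted are regular. For regular $m$, a bad point of size $m$ with $|d|<\frac12$ that satisfies (\ref{loc}) is not dominated by a bad point $(\mu',h')$ of another size $m'$. Indeed, if $m'<m$, then $h'\le m/2<h$. If $m'>m$, then
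\[
\mu'-\mu\ge\al(m'^2-m^2)-2C_1-2>\frac{m'-m+1}2\ge h'-h .
\]
In particular, if $c$ is the least center for which $(m,c,c)$ is bad, then $(c,\frac{m+1}2)$ is maximal. Each regular size thus contributes a maximal point, and the lower bound follows.
\end{pf}

It remains to prove (II). For a window $(m,c)$ put $\theta=F(m)-c$, and let
\[
\theta_\pm=g(\pm\tfrac12)=\frac14\pm\frac{z^2}6 .
\]
Fix a small $\xi>0$. Consider a large regular $m$ for which no window has $\theta$ within $\xi$ of $0$, $\theta_+$ or $\theta_-$. By Lemma \ref{crit}, the condition for a triple to be bad is $g(d)\ge\theta$, up to an error $o(1)$ as $m\to\infty$.

The first center with $\theta<0$ gives the maximal point found in Lemma \ref{count}. That point dominates all other bad points of size $m$ with $\theta<0$. Now let $\theta>0$. Since $g$ is convex and $g(0)=0$, the window has a right point exactly when $\theta<\theta_+$, and a left point exactly when $\theta<\theta_-$. These points satisfy $g(d)=\theta+o(1)$ and $0<|d|<\frac12$. We check that none is dominated by another bad point of size $m$.

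\begin{itemize}
\item {\it Later windows.} Our point has $h-\mu=\frac{m+1}2-c-2d^+$. Any point of a window with center at least $c+1$ has $h'-\mu'\le\frac{m+1}2-c-1$, which is smaller.
\item {\it Earlier windows.} A bad point of such a window has $g(d')\ge\theta+1-o(1)$, which forces $d'>0$. If $d>0$, then $d'>d$, so that point is lower. If $d<0$, then $\theta_->0$, so $\theta_+<\frac12$ and no such point exists.
\item {\it The same window.} Suppose that both points exist, with offsets $d_-<0<d_+$. The left point has the larger value of $h-\mu$. Also $|d_-|$ is bounded away from $0$, because $d_-^2\ge\xi-o(1)$. Hence $g(|d_-|)=g(d_-)+\frac23z^2|d_-|>g(d_+)$, and the right point is higher.
\end{itemize}

Thus size $m$ contributes exactly
\[
1+\#\{c:0<F(m)-c<\theta_+\}+\#\{c:0<F(m)-c<\theta_-\}
\]
maximal points. If $z^2$ is irrational, then $F(m)-\frac{m+1}2$ is a polynomial in $m$ with irrational leading coefficient. By Weyl's theorem \cite{Weyl}, it is equidistributed modulo $1$. The average of the last display over the regular sizes therefore tends to
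\[
1+\theta_++\max\{\theta_-,0\}=\max\left\{\frac32,\ \frac54+\frac{z^2}6\right\}.
\]
The excluded sizes have density $O(\xi)$ and contribute $O(1)$ points each. Multiplying by $2zR+O(1)$, and letting $n\to\infty$ and then $\xi\to0$, we obtain (II).

\section{Proof of Theorem \ref{hard}}

We use two published results.

\begin{itemize}
\item (Manders and Adleman \cite{MA}.) Given positive integers $r,q,\ell$ in binary, it is NP-complete to decide whether $x^2\equiv r\pmod q$ has a solution with $1\le x\le\ell$.
\item (Iwaniec \cite{Iw}.) There is an absolute constant $C$ such that, for $q\ge2$, any $C(\log q)^2$ consecutive integers include one that is coprime to $q$.
\end{itemize}

We may assume that $\ell\le q$. We may also assume that $\ell$, and hence $q$, exceeds any given constant, since the remaining instances can be solved directly. In this appendix and the next, constants depend only on $J$ and $\eta$. An integer $x$ is called a {\it root} if $x^2\equiv r\pmod q$.

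Fix a closed interval of values of $\al$, of positive length, on which $\de=2-2\Phi(1/(2\sqrt\al))$ lies in $J$. By Iwaniec's theorem, we can find in polynomial time an integer $p$, coprime to $q$, such that $\al_0=p/q-\frac12$ lies in the middle third of that interval. Put
\[
k=\lceil3/\eta\rceil\ge7,\qquad M=q^k,\qquad A=\al_0(M+\tfrac12)^2,\qquad B=\al_0(M+\ell+\tfrac12)^2 .
\]

\begin{lemma}\label{encode}
Let $\beta^*$ be a fixed polynomial in $z^2=1/(4\al)$ with rational coefficients, and let $F^*(m)=\al m^2+\beta^*$. Given a rational $\sigma$, we can compute in polynomial time a rational $\de\in J$ such that $\al=\al_0+O(M^{-2})$ and the following holds. For every integer $x$ with $|x|\le2q$, the set of values $F^*(M+x)-c$, over all centers $c$ of size $M+x$, is
\[
\frac{p(x^2-r)}q+\sigma+O(q/M)+\mathbb Z .
\]
Moreover, $F^*(M+x)$ is at distance at least $\al M/2$ from both $A$ and $B$, and it lies in $[A,B]$ exactly when $1\le x\le\ell$.
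\end{lemma}

\begin{pf}
Let $\beta_0^*$ be the value of $\beta^*$ at $\al_0$. Let $\chi\in[0,1)$ be the rational number congruent to $\sigma-pr/q+\frac12-\beta_0^*$ modulo $1$. By evaluating $\Phi$ to $O(\log M)$ digits, we find a rational $\de$ for which $\al=\al_0+\chi M^{-2}+O(M^{-3})$. For $m=M+x$ we then have
\[
F^*(m)-\frac{m+1}2=\frac{pm^2}q-\frac{m(m+1)}2-\frac12+\chi+\beta_0^*+O(q/M).
\]
The first assertion follows because $m(m+1)$ is even and $q$ divides $M$. The second follows from $F^*(m)=\al_0m^2+O(1)$.
\end{pf}

Apply the lemma with $F^*=F$ and $\sigma=-1/(4q)$. Since $p$ is coprime to $q$, we obtain the following for $m=M+x$ with $|x|\le2q$:
\begin{align}
&\text{if $x$ is a root, some center satisfies }c-F(m)=\tfrac1{4q}+O(q/M);\label{yes}\\
&\text{if $x$ is not a root, no center satisfies }-\tfrac1{2q}\le c-F(m)\le\tfrac1q.\label{no}
\end{align}
Set
\[
N=M^k,\qquad a=A/N,\qquad b=B/N,\qquad\gamma=\frac M{2M+2},
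\]
and compute a rational number
\[
\vep=\big(1+O(M^{-3})\big)\,\frac{M+1}2\,N^{\gamma-1}\Big(F(M)+\frac3{4q}\Big)^{-\gamma}.
\]
This takes polynomial time, since it requires only $O(\log M)$ digits of exponentials and logarithms. For large $q$ we have $\vep<1$ and $b<1$.

At sample size $N$, the margin on the scale of $K$ is $w(\mu)=\vep N^{1-\gamma}\mu^\gamma$. For real $m\ge0$, define $G(m)$ by $w(G(m))=\frac{m+1}2$.

\begin{lemma}\label{strip}
For real $m$ with $|m-M|\le2q$,
\[
G(m)-F(m)=\frac3{4q}+O(q^3/M),\qquad G'(m)\ge\al M .
\]
Moreover, $w(\mu)=z\sqrt\mu+\frac12+O(1/M)$ for $\mu\in[A,B]$.
\end{lemma}

\begin{pf}
By the choice of $\vep$, we have $G(M)=F(M)+\frac3{4q}+O(1/M)=\al M^2+O(1)$. Since $1/\gamma=2(M+1)/M$,
\[
G(M+x)=G(M)\Big(1+\frac x{M+1}\Big)^{1/\gamma}=G(M)\Big(1+\frac{2x}M+\frac{x^2}{M^2}+O\Big(\frac{q^3}{M^3}\Big)\Big).
\]
This equals $G(M)+2\al Mx+\al x^2+O(q^3/M)$, which gives the first claim. The second follows from $G'(m)=G(m)/(\gamma(m+1))$. For the last, write $\mu=G(m)=\al m^2+O(1)$ and solve for $m$.
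\end{pf}

In particular $0<w'(\mu)=\gamma w(\mu)/\mu=O(1/M)$ on $[A,B]$, so the margin belongs to $\mathscr F$.

\begin{lemma}\label{noroot}
If there is no root in $[1,\ell]$, then $N$ is sufficient.
\end{lemma}

\begin{pf}
Suppose that $N$ is not sufficient. By Lemma \ref{witness}, there is a bad triple with $\mu\in[A,B]$ and $w(\mu)\le\frac{m+1}2-|d|$. Since $\mu\ge A>G(M)$, we have $m>M$. Since $F(m)\le B+C_1$, we have $m\le M+\ell$. Lemmas \ref{crit} and \ref{strip} give
\[
F(m)-O(|d|+M^{-2})\le\mu\le G(m-2|d|)\le G(m)-2\al M|d| .
\]
As $G(m)-F(m)=O(1)$, this forces $d=O(1/M)$. Consequently,
\[
-O(1/M)\le c-F(m)\le\frac3{4q}+O(q^3/M).
\]
By (\ref{no}), $m-M$ is a root, and it lies in $[1,\ell]$.
\end{pf}

\begin{lemma}\label{hasroot}
If there is a root in $[1,\ell]$, then no $n\le N(1+M^{-3})$ is sufficient.
\end{lemma}

\begin{pf}
Let $v=n/N$. At sample size $n$, the mean $\mu$ ranges over $[vA,vB]$ and the margin is
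\[
w_n(\mu)=v\,w(\mu/v)=v^{1-\gamma}w(\mu).
\]
For $v\le1$, Lemma \ref{strip} gives
\begin{equation}\label{small}
w_n(\mu)\le z\sqrt{v\mu}+\tfrac12+O(1/M)\qquad\text{on }[vA,vB].
\end{equation}

{\it Case 1: $1-M^{-3/2}\le v\le1+M^{-3}$.} Let $x\in[1,\ell]$ be a root, let $m=M+x$, and take the center $c$ from (\ref{yes}). The triple $(m,c,c)$ is bad by Lemma \ref{crit}(i). The endpoints $vA,vB$ are within $O(\sqrt M)$ of $A,B$, so $c\in[vA,vB]$ by Lemma \ref{encode}. By Lemma \ref{strip}, $G(m)-c\asymp1/q$, and hence $1-(c/G(m))^\gamma\asymp1/(qM^2)$. This exceeds $M^{-3}$, so
\[
w_n(c)=v^{1-\gamma}\Big(\frac c{G(m)}\Big)^\gamma\,\frac{m+1}2\le\frac{m+1}2 .
\]
By Lemma \ref{witness}, $n$ is not sufficient.

{\it Case 2: $\frac12\le v<1-M^{-3/2}$.} The interval with endpoints $\sqrt v\,(M+\frac12)$ and $\sqrt v\,(M+\ell+\frac12)$ has length at least $3$. Choose an integer $m$ in it at distance at least $1$ from both ends, and a center $c\in[F(m)+1,F(m)+2]$. Then $c\in[vA,vB]$, and $(m,c,c)$ is bad with height $z\sqrt c+\frac12+O(1/M)$. By (\ref{small}), this height exceeds $w_n(c)$, because $(1-\sqrt v)\sqrt c$ is at least a constant times $M^{-1/2}$.

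{\it Case 3: $v<\frac12$.} Take $\mu=vA$, and let $\mu_0$ be a large constant. If $\mu\ge\mu_0$, let $m=\lfloor1.8z\sqrt\mu\rfloor$ and choose a center with $|\mu-c|\le\frac12$. The triple is bad by Lemma \ref{crit}(ii). Its height is at least $m/2\ge z\sqrt{\mu/2}+1$, which is at least $w_n(\mu)$ by (\ref{small}).

If $\mu<\mu_0$, then $w_n(\mu)=\mu\,w(A)/A=O(\mu/M)$ is less than $\min\{\mu,\frac12\}$. At most one value of $K$ is covered, and that value is not $0$. The coverage probability is then at most $\max_{j\ge1}e^{-j}j^j/j!=1/e<1-\de$.
\end{pf}

Since $N^\eta\ge M^3$, we have $N(1+M^{-3})\ge N+N^{1-\eta}$. Lemmas \ref{noroot} and \ref{hasroot} now prove Theorem \ref{hard}.

\section{Proof of Theorem \ref{garwood}}

Keep $p,\al_0,M,A,B$ as in Appendix B, and take $a=A$ and $b=B$, so that $\mu=\lm$. The limits $L(j)$ and $U(i)$ are the $\Phi(-z)$ and $\Phi(z)$ quantiles of the gamma distributions with shapes $j$ and $i+1$, respectively. We use the Cornish--Fisher expansion (see \cite{GL} and \cite[Section 2.5]{Hall}): uniformly for bounded $y$, the $\Phi(y)$ quantile of the gamma distribution with shape $j\to\infty$ is
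\begin{equation}\label{CF}
j+y\sqrt j+\frac{y^2-1}3+\frac{y^3-7y}{36\sqrt j}+O(1/j).
\end{equation}
For a window $(m,c)$, let $i=c-\frac{m+1}2$ and $j=c+\frac{m+1}2$. Define
\[
\Gamma=L(j)-U(i),\qquad\widetilde F(m)=\al m^2+\frac{7z^2-4}{36}.
\]

\begin{lemma}\label{gap}
If $c\asymp M^2$ and $m=2z\sqrt c+O(1)$, then $U(i)=c+O(1)$, $L(j)=c+O(1)$, and
\[
\Gamma=\frac z{\sqrt c}\Big[\big(1+O(1/M)\big)\big(\widetilde F(m)-c\big)+O(1/M)\Big].
\]
If in addition $U(i)\le\mu\le L(j)$, then $S(m,c,\mu)-(1-\de)\asymp\Gamma/M$, both sides being zero when $\Gamma=0$.
\end{lemma}

\begin{pf}
The first two estimates are immediate from (\ref{CF}). Put $c'=c+\frac12$, so that $j=c'+\frac m2$ and $i+1=c'-\frac m2$. Then
\[
\sqrt j+\sqrt{i+1}=2\sqrt{c'}-\frac{z^2}{4\sqrt{c'}}+O(M^{-2}),
\]
and (\ref{CF}) gives
\[
\Gamma=m-2z\sqrt{c'}+\frac{z(7z^2+14)}{36\sqrt{c'}}+O(M^{-2}).
\]
Substituting
\[
m-2z\sqrt{c'}=\frac{4z^2(\al m^2-c')}{m+2z\sqrt{c'}}=\frac z{\sqrt c}\big(1+O(1/M)\big)(\al m^2-c')
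\]
yields the formula for $\Gamma$. Differentiating the two Poisson tails with respect to the mean, we get
\[
S(m,c,\mu)-(1-\de)=\int_{U(i)}^\mu\frac{\nu^ie^{-\nu}}{i!}\,d\nu+\int_\mu^{L(j)}\frac{\nu^{j-1}e^{-\nu}}{(j-1)!}\,d\nu .
\]
Here $\nu\asymp M^2$, and both $i-\nu$ and $j-\nu$ are $O(M)$. By Stirling's formula, both integrands are $\asymp1/M$.
\end{pf}

Choose $\de$ by Lemma \ref{encode}, with $F^*=\widetilde F$ and $\sigma=q^2/M$. Put $\zeta=q^3/M^3$.

Suppose first that there is a root $x\in[1,\ell]$. For $m=M+x$, some center satisfies $\widetilde F(m)-c=q^2/M+O(q/M)$. By Lemma \ref{gap}, $\Gamma\asymp q^2/M^2$. The interval $(U(i),L(j))$ is therefore nonempty, and it lies in $[A,B]$ by Lemma \ref{encode}. At a point $\mu$ of this interval, even the closed confidence interval misses $\mu$ whenever $K\le i$ or $K\ge j$. Hence, for both the open and the closed interval,
\[
E\le S(m,c,\mu)-(1-\de)=O(q^2/M^3),
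\]
which is at most $\zeta$ for large $q$.

Suppose next that there is no root in $[1,\ell]$. Fix $\mu\in[A,B]$. Let $i$ be the largest integer with $U(i)\le\mu$, and $j$ the least integer with $L(j)\ge\mu$. The open confidence interval covers $\mu$ exactly when $i<K<j$. By (\ref{CF}), the corresponding window has $c=\mu+O(1)$ and $m=2z\sqrt c+O(1)$, so $x=m-M$ satisfies $|x|\le2q$.

If $x\in[1,\ell]$, then $x$ is not a root, and Lemma \ref{encode} gives $|\widetilde F(m)-c|\ge1/(2q)$. If $x\notin[1,\ell]$, the last assertion of that lemma gives the same inequality. Since $\Gamma\ge0$, Lemma \ref{gap} shows that $\Gamma\ge c_1/(qM)$ for a constant $c_1>0$. It follows that, for a constant $c_2>0$,
\[
E\ge\frac{c_2}{qM^2}=\zeta\,\frac{c_2M}{q^4}.
\]
This bound also holds for the closed interval, whose coverage probability is no smaller. Finally, $b\asymp M^2$ and $M^{2\eta}\ge q^6$, so $c_2M/q^4\ge b^{1/2-\eta}$ for large $q$. This proves Theorem \ref{garwood}.

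\end{document}
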